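# Existence of Pure Price Equilibria in Mobile Collaborative Internet Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile collaborative Internet access, users tether data for one another, and competing operators price every gateway–client pair separately. Zhang, Gao, Huang and Honig gave necessary conditions for a pure multi-operator price equilibrium when tethering has no energy cost. In that setting, we give a necessary and sufficient condition for a pure equilibrium, for any number of operators and users and all differentiable strictly concave utilities. The condition becomes explicit in the multi-operator regime if revenues are concave, costs are distinct, and no idle downlink may quote the competitive price. A price equilibrium then exists exactly when the efficient outputs form a quantity equilibrium and one further inequality on market shares holds. We also allow tethering energy costs of up to $w>0$. Every multi-operator equilibrium charges prices within $2w$ of a common benchmark, and with concave revenues our explicit condition remains sufficient whenever the competitive prices may be quoted. Finally, for quadratic utilities, existence is decidable in polynomial time when $w=0$ and is strongly NP-hard for every fixed rational $w>0$, even with two operators.

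## I. Introduction

### A. Background and Motivation

Mobile collaborative Internet access (MCA) lets nearby users pool their cellular downlinks over Wi-Fi. A mobile network operator (MNO) can therefore sell to its rivals' subscribers. Zhang, Gao, Huang and Honig [1] modeled this as a price competition game in which each MNO sets access and tethering prices. A pure equilibrium of this game is called a price competitive equilibrium (PCE).

Their main results on competition assume zero Wi-Fi energy costs and are conditional on existence. They state that a multi-operator PCE charges all users one market clearing price [1, Theorem 3], and that its outputs form a quantity competition equilibrium (QCE) [1, Theorem 4]. The authors describe a full characterization as difficult, and they give multi-operator existence conditions only for two MNOs and two users with logarithmic utilities.

### B. An Illustrative Example

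**Example 1.** Two MNOs each own one downlink of capacity $1$, with unit costs $1/2$ and $1$. The users have utilities $7\log(1+y)$ and $3\log(1+y)$, and there are no energy costs. The market clears at price $2.5$, where the users consume $1.8$ and $0.2$.

- *Quantity competition.* Against a rival output of $1$, marginal revenue is at least $15/8$ on $[0,1]$. Hence the outputs $(1,1)$ form a QCE.
- *Price competition.* Against a rival price of $2.5$, an MNO can sell $0.7$ to user 1 at price $7/2.7$ and $0.3$ to user 2 at price $3/1.3$. Its output is unchanged, and its revenue rises above $2.507$.

The deviation raises one price and resells the freed capacity at a discount. Theorem 3 below shows that this market has no PCE. The example suggests three questions. When does a PCE exist? What separates it from a QCE? What changes when tethering costs energy?

### C. Contributions

Let $w$ be the largest Wi-Fi energy cost.

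- *Price equalization.* For every $w\ge0$, all prices paid at a multi-operator PCE lie in an interval of length $2w$ that contains a fixed benchmark price (Theorem 1).
- *Complete characterization.* For $w=0$, a PCE exists if and only if one inequality holds for each MNO (Theorem 2). This covers single-operator and multi-operator equilibria, and it does not require concave revenues.
- *Closed form.* With concave revenues, two explicit inequalities are sufficient for every $w$, provided the competitive prices may be quoted. They are also necessary in the multi-operator regime with $w=0$, distinct costs and no idle downlink able to quote the competitive price (Theorem 3). In that case we obtain an exact converse to [1, Theorem 4] (Corollary 1).
- *Complexity.* For quadratic utilities, deciding existence is polynomial when $w=0$ and strongly NP-hard for each fixed rational $w>0$ (Theorem 4).

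Section II discusses related work, and Section III gives the model. Section IV studies the structure of equilibria, Section V their existence, and Section VI the complexity. Section VII concludes. All proofs are in the Appendix.

## II. Related Works

### A. Capacity-Constrained Price Competition

That capacity limits can destroy pure price equilibria goes back to Edgeworth [2]. With one price per firm, the existence region is classical. It is found by comparing a firm's competitive profit with the profit it can secure on residual demand [3]–[5]. Theorem 2 extends this idea to price matrices, where rivals can aim each downlink at chosen users.

Hamilton and Thisse [6] show that pure equilibria can fail under spatial price discrimination with capacities and unit demands. Hunold and Muthers [7] construct mixed equilibria with location-based prices. Dana and Williams [8] obtain uniform prices when capacity is sold in successive markets. A comparison between capacity shares and a ratio of elasticities also appears in their analysis. Their game is sequential, whereas here all prices are set at once.

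### B. Algorithmic Pricing Games

Lev et al. [9] analyze multi-item vendors by letting them choose quantities and charging marginal values. Our Lemma 1 is a continuous version of this device, which also underlies the cooperative analysis in [1]. Hardness results are known for equilibrium existence with many single-product vendors [10], for allocations under personalized prices in Fisher markets [11], and for best responses in data markets [12]. These results concern different games. Our reduction uses two sellers, linear demands and no budgets.

## III. System Model

### A. Operators and Users

We use the model of [1], written in delivered prices. There are $N\ge2$ MNOs and a finite set $\mathcal I$ of users. User $j$ has a downlink of capacity $C_j>0$. The downlinks are partitioned into nonempty sets $\mathcal I_n$, one for each MNO $n$.

*Costs.* Link $ij$ carries traffic $x_{ij}\ge0$ from downlink $j$ to user $i$. Its delivered cost is $e_{ij}=e_j+w_{ij}$. Here $e_j\ge 0$ is the operational cost plus the cellular energy cost, and $w_{ij}\in[0,w]$ is the Wi-Fi energy cost. We order $e_1\le e_2\le\cdots$ and let MNO 1 own downlink 1. Let $g$ be a cheapest downlink outside $\mathcal I_1$.

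*Prices.* The owner of $j$ quotes a delivered price $p_{ij}$, which is the hybrid price plus the users' energy cost. MNO $n$ earns
$$V_n=\sum_{j\in\mathcal I_n}\sum_i(p_{ij}-e_{ij})x_{ij}.$$
Quotes must satisfy $p_{ij}\ge f_{ij}$ for given floors $f_{ij}\le e_{ij}$. Setting $f_{ij}$ equal to the energy cost gives the game of [1]. Setting $f_{ij}=e_{ij}$ forbids quotes below cost. When $w=0$ we assume $f_{ij}=f_j$, as holds in both cases.

*Utilities.* User $i$ consumes $y_i=\sum_jx_{ij}$. Her utility $U_i$ is continuous and strictly concave on $[0,\infty)$ and differentiable on $(0,\infty)$. We allow $U_i'(0)=\infty$. Values beyond the total capacity play no role, so we may assume $U_i'(y)\to-\infty$ as $y\to\infty$. We also assume $U_i'(0)>e_{ij}$ for some link. Write
$$d_i(p)=\arg\max_{y\ge0}\{U_i(y)-py\},\qquad D=\sum_id_i,\qquad R_i(y)=yU_i'(y),$$
with $R_i(0)=0$ and $R_i'(0)=U_i'(0)$.

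### B. Two-Stage Game

In Stage I, the MNOs quote simultaneously. In Stage II, the users maximize $\sum_iU_i(y_i)-\sum_{i,j}p_{ij}x_{ij}$ subject to $\sum_ix_{ij}\le C_j$. The optimal consumption $y$ is unique. As in [1, Assumption 1], the users select an optimal traffic matrix of least total delivered cost. Remaining ties are broken by any fixed rule.

Put $u_i=U_i'(y_i)$. A feasible $x$ is optimal if and only if there are $\lambda_j\ge0$ such that
$$u_i\le p_{ij}+\lambda_j\ \text{ with equality if }x_{ij}>0,\qquad \lambda_j=0\ \text{ if }j\text{ is not full}.\tag{1}$$

**Definition 1.** A *PCE* is a pure Nash equilibrium of Stage I. It is *multi-operator* if at least two MNOs carry traffic.

### C. Benchmark Price

Let $S^-(p)=\sum_{e_j<p}C_j$ and $S^+(p)=\sum_{e_j\le p}C_j$. The function $D$ is continuous and strictly decreasing where positive, and $D(e_1)>0$. Hence there is a unique $p^\circ$ with $S^-(p^\circ)\le D(p^\circ)\le S^+(p^\circ)$, and
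$$D(p)>S^+(p)\ \text{ for }p<p^\circ,\qquad D(p)<S^-(p)\ \text{ for }p>p^\circ.\tag{2}$$
This is the competitive price without Wi-Fi costs. It equals the market clearing price $\zeta_{\hat s}$ of [1] whenever the latter is defined. We call traffic *efficient* if it maximizes total utility minus total delivered cost.

## IV. Structure of Price Equilibria

This section allows arbitrary Wi-Fi costs.

### A. Best Responses

Fix the quotes of the rivals of MNO $n$. A *plan* is a feasible traffic matrix on the downlinks in $\mathcal I_n$. It supplies $z_i=\sum_{j\in\mathcal I_n}x_{ij}$ to user $i$. Let $u_i(z)$ be her marginal utility after the users supplement $z$ optimally from the rivals. These values are determined by (1) on the rival links. The value of the plan is
$$\Pi_n=\sum_{j\in\mathcal I_n}\sum_i\big(u_i(z)-e_{ij}\big)x_{ij}.$$

**Lemma 1.**

(a) Each $u_i(z)$ is nonincreasing in the vector $z$.

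(b) The supremum of $V_n$ over MNO $n$'s quotes equals the supremum of $\Pi_n$ over its plans.

Call user $k$ *open* to MNO $n$ if she consumes nothing or buys from a rival of $n$.

**Lemma 2.** At a PCE with marginal utilities $u$, the following hold.

(a) We have $p_{ij}\ge u_i$ on all links, with equality on used links.

(b) The traffic of MNO $n$ maximizes, over all its plans,
$$\sum_{j\in\mathcal I_n}\sum_i\big(\min\{u_i,U_i'(z_i)\}-e_{ij}\big)x_{ij}.\tag{3}$$

(c) Every used link has $u_i\ge e_{ij}$. Let $j\in\mathcal I_n$, and let $k$ be open to $n$. If $x_{ij}>0$, then $u_i-e_{ij}\ge u_k-e_{kj}$. If $j$ is not full, then $u_k\le e_{kj}$.

Part (a) is the zero shadow price property of [1, Theorem 1]. It shows that a served user pays $u_i$.

### B. Price Equalization

**Theorem 1 (Price equalization).** At a multi-operator PCE, let $\bar u=\max_iu_i$. Then $p^\circ$ and the prices of all served users lie in $[\bar u-2w,\bar u]$. In particular, if $w=0$, every served user pays $p^\circ$ and the traffic is efficient.

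The proof is a quantitative form of the undercutting argument in [1]. An MNO that sells cheaply to one user can redirect that traffic to a rival's customer at an extra cost of at most $w$.

## V. Existence of Price Equilibria

### A. Complete Characterization

In this subsection $w=0$. Let $E_n(q)$ be MNO $n$'s least cost of carrying $q$ units, for $0\le q\le\sum_{j\in\mathcal I_n}C_j$. Put $\bar p=\max\{p^\circ,e_g\}$.

**Definition 2 (Capped profit).** The capped profit of MNO $n$ is
$$M_n=\max_{z\ge0}\ \sum_iz_i\min\{\bar p,U_i'(z_i)\}-E_n\Big(\sum_iz_i\Big),\tag{4}$$
where $\sum_iz_i$ is limited by its capacity.

Let $K_n^-(r)$ and $K_n^+(r)$ be the total capacities of the rival downlinks with $f_j<r$ and with $f_j\le r$, respectively.

**Definition 3 (Secured profit).** The secured profit of MNO $n$ is
$$\begin{aligned}B_n=\sup_{y,q,r,K}\quad&\sum_iR_i(y_i)-rK-E_n(q)\\ \text{s.t.}\quad&y_i\ge0,\quad U_i'(y_i)\le r\quad\text{for all }i,\\ &\textstyle\sum_iy_i=q+K,\quad 0\le q\le\sum_{j\in\mathcal I_n}C_j,\\ &K_n^-(r)\le K\le K_n^+(r).\end{aligned}\tag{5}$$

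In (5), MNO $n$ acts as a discriminating monopolist with top price $r$, and it concedes $K$ units at that price to its rivals. Neither (4) nor (5) involves any quotes.

**Lemma 3.** Let $w=0$.

(a) Against any rival quotes, $\sup\Pi_n\ge B_n$.

(b) If every rival downlink $j$ quotes $\max\{\bar p,f_j\}$ to all users, then $\sup\Pi_n\le\max\{M_n,B_n\}$.

Thus targeted quotes deter price increases no better than uniform ones. This removes the price matrices from the problem.

**Theorem 2 (Existence).** Let $w=0$. A PCE exists if and only if
$$B_n\le M_n\qquad\text{for every MNO }n.$$

The proof constructs an equilibrium whenever the inequalities hold.

### B. A Closed Form

We return to arbitrary $w$. The following regularity condition corresponds to [1, Assumption 2].

**Assumption 1.** On $(0,\sum_jC_j]$, each $U_i$ is twice continuously differentiable with $U_i''<0$, and $R_i$ is concave.

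A *competitive solution* consists of feasible traffic $x$, prices $v_i$ with $y_i=d_i(v_i)$, and rents $\gamma_j\ge0$ such that
$$v_i\le e_{ij}+\gamma_j\ \text{ with equality if }x_{ij}>0,\qquad\gamma_j=0\ \text{ if }j\text{ is not full}.\tag{6}$$
These are the optimality conditions for efficient traffic. Let $q_n$ be MNO $n$'s output, and let $Q=\sum_nq_n$. Put $b_i=1/|U_i''(y_i)|$ if $y_i>0$, and $b_i=0$ otherwise. Define
$$b=\sum_ib_i,\qquad m_n=q_n/b.$$
We consider two conditions, each required for all $n$:
$$m_n\le\gamma_j\quad\text{for every used downlink }j\in\mathcal I_n,\tag{C1}$$
$$m_n\le v_i-R_i'(y_i)\quad\text{for every user }i.\tag{C2}$$

Condition (C1) says that a small price increase does not pay if the freed capacity is left idle. Condition (C2) says that it does not pay if the freed capacity is resold to user $i$, as in Example 1.

For necessity we use the following setting.

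**Assumption 2.** We have $w=0$, the costs $e_j$ are distinct, and $D(e_g)>S^-(e_g)$. Every downlink that the efficient traffic leaves unused has $f_j>p^\circ$.

The first sentence describes the multi-operator regime of [1]. The second holds if all downlinks are used. It also holds if quotes below cost are forbidden and no unused downlink costs exactly $p^\circ$.

**Theorem 3 (Closed form).** Suppose Assumption 1 holds.

(a) Let $w\ge0$. Suppose a competitive solution satisfies (C1) and (C2), and $v_i\ge f_{ij}$ for every user $i$ and used downlink $j$. Then there is a PCE with efficient traffic in which each served user $i$ pays $v_i$.

(b) Under Assumption 2, a PCE exists if and only if (C1) and (C2) hold with $v_i=p^\circ$ and $\gamma_j=(p^\circ-e_j)^+$.

No assumption is made on aggregate revenue, which need not be concave. The following inequality for a single user is what makes the local conditions sufficient against all deviations.

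**Lemma 4.** Under Assumption 1, let $0\le m\le v_i-R_i'(y_i)$ and $\delta\ge0$. Every $\hat y\in[0,\sum_jC_j]$ with $U_i'(\hat y)\le v_i+\delta$ satisfies
$$\big(U_i'(\hat y)-v_i+m\big)\hat y\le my_i+\delta(y_i-mb_i).$$

### C. Relation to Quantity Competition

A QCE is a pure equilibrium of the game in which MNO $n$ chooses an output $q_n$ within its capacity and earns $q_nD^{-1}(\sum_lq_l)-E_n(q_n)$. This is the quantity game of [1] without smoothing.

**Corollary 1 (Exact equivalence).** Under Assumptions 1 and 2, a PCE exists if and only if the efficient outputs form a QCE and (C2) holds with $v_i=p^\circ$. If every user is served, (C2) reads
$$\max_n\frac{q_n}{Q}\le\frac{\varepsilon}{\max_i\varepsilon_i},$$
where $\varepsilon_i=p^\circ b_i/y_i$ and $\varepsilon=p^\circ b/Q$ are the individual and aggregate demand elasticities.

The inequality is automatic when all users have the same elasticity. On the other hand, one very elastic user can destroy the PCE, however little she consumes.

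### D. Simple Examples

The characterization also shows that some statements in [1] need additional hypotheses.

In Example 1, $m_n=5/8$ and $p^\circ-R_2'(y_2)=5/12$. Thus (C2) fails and there is no PCE. The example nevertheless passes the two-user test in the appendix of [1].

In the next two examples, each MNO has one downlink, energy costs and floors are zero, and identical users have total demand $D(p)=(50-p)^+$.

**Example 2.** Let $e=(40,41)$ and $C=(10,1)$. Then $M_1=9$, while $r=44.5$ gives $B_1\ge20.25$. There is no PCE, although this market lies in the single-operator regime, where [1, Proposition 3] asserts existence.

**Example 3.** Let $e=(40,41,43)$ and $C=(4,6,6)$, and let all quotes equal $p^\circ=41$. The rivals of each MNO can serve the whole demand of $9$, so this is a PCE, with outputs $(4,5,0)$. Its price is none of the market clearing prices $46,40,34$. Its outputs are not a QCE, since MNO 1's marginal revenue is $37$. Hence [1, Theorems 3 and 4] need a restriction on idle downlinks, such as Assumption 2. Theorems 1 and 2 above need no such restriction.

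## VI. Complexity of Deciding Existence

For $w>0$, Theorem 1 gives a necessary condition and Theorem 3(a) a sufficient one. The next result shows that no polynomial-time test closes this gap unless P = NP.

**Theorem 4 (Complexity).** Consider quadratic utilities and rational data.

(a) If $w=0$, one can decide in polynomial time whether a PCE exists, and compute one if it does.

(b) Fix any rational $w>0$. Deciding whether a PCE exists is strongly NP-hard, even with two MNOs, $w_{ii}=0$ and $w_{ij}=w$ for all $i\ne j$. This holds both with the floors of [1] and when quotes below cost are forbidden.

With Wi-Fi costs, an MNO earns different margins from different users. A rival must then decide which of its downlinks will threaten which user, and that choice encodes a partition problem.

## VII. Conclusion

We characterized the existence of pure equilibria in the hybrid price competition game without Wi-Fi costs. Under Assumptions 1 and 2, a single additional inequality separates price competition from quantity competition. With Wi-Fi costs, prices at multi-operator equilibria remain within $2w$ of each other, but deciding existence becomes strongly NP-hard. We have not studied mixed equilibria, which are the natural next question for markets that fail the test of Theorem 2.

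## Appendix

### A. Proof of Lemma 1

(a) Let $z'\le z$, with solutions $(x',u',\lambda')$ and $(x,u,\lambda)$ on the rival links. Suppose $\mathcal A=\{i:u_i'<u_i\}$ is nonempty. Let $\mathcal L=\{j\notin\mathcal I_n:\lambda_j'<\lambda_j\}$.

If $i\in\mathcal A$ and $x'_{ij}>0$, then $\lambda_j'=u_i'-p_{ij}<u_i-p_{ij}\le\lambda_j$, so $j\in\mathcal L$. If $j\in\mathcal L$, then $j$ is full under $z$. Moreover, $x_{ij}>0$ then gives $u_i=p_{ij}+\lambda_j>u_i'$, so $i\in\mathcal A$.

Thus $\mathcal A$ receives at least $\sum_{j\in\mathcal L}C_j$ from the rivals under $z$, and at most that amount under $z'$. Its total consumption is therefore no larger under $z'$. This contradicts $u_i'<u_i$ on $\mathcal A$.

(b) Any quotes of MNO $n$ induce a plan, and $p_{ij}\le u_i(z)$ on its used links by (1). Hence $V_n\le\Pi_n$.

Conversely, take a plan and delete its traffic on the links with $u_i(z)<e_{ij}$. By (a), $\Pi_n$ does not fall, and all remaining used links have $u_i(z)\ge e_{ij}$ at the new $z$. Put $\mu_{ij}=(u_i(z)-e_{ij})^+$ for $j\in\mathcal I_n$. Under the quotes $e_{ij}+\mu_{ij}$, the plan and its optimal supplement form a matrix $x$ satisfying (1).

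We break ties by a standard perturbation. Quote $e_{ij}+(1-\epsilon)\mu_{ij}$ with $0<\epsilon<1$, and let $x'$ be any optimal response. Adding the optimality inequalities for $x$ and $x'$ gives $\sum\mu_{ij}x'_{ij}\ge\sum\mu_{ij}x_{ij}=\Pi_n$. The profit is therefore at least $(1-\epsilon)\Pi_n$. ∎

### B. Proof of Lemma 2

(a) By (1), the equilibrium plan has value $V_n+\sum_{j\in\mathcal I_n}\lambda_j\sum_ix_{ij}$. Lemma 1(b) forces $\lambda_j=0$ on used downlinks. Unused downlinks have $\lambda_j=0$ by (1).

(b) Take any plan $z$. If user $i$ then buys from a rival downlink $j$, we have $u_i(z)\ge p_{ij}\ge u_i$. Otherwise $u_i(z)=U_i'(z_i)$. So (3) is at most $\Pi_n\le V_n$. At the equilibrium plan, (3) equals $V_n$.

(c) Removing a small amount $\epsilon$ from a used link $ij$ lowers (3) by $\epsilon(u_i-e_{ij})$. Adding $\epsilon$ on link $kj$, for an open user $k$, raises it by $\epsilon(u_k-e_{kj})+o(\epsilon)$. Apply (b) to the first change, to both changes together, and to the second change. ∎

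### C. Proof of Theorem 1

A user attaining $\bar u$ is open to every MNO except possibly one, say $n_0$. Some MNO other than $n_0$ serves a user $k$. By Lemma 2(c), $u_k\ge\bar u-w$, and $k$ is open to $n_0$. So every MNO has an open user whose marginal utility is at least $\bar u-w$.

Apply Lemma 2(c) again. Every served user has $u_i\ge\bar u-2w$. Every downlink that is not full has $e_j\ge\bar u-2w$. Every used downlink has $e_j\le\bar u$. The total traffic $Y$ therefore satisfies
$$D(\bar u)\le Y\le S^+(\bar u),\qquad S^-(\bar u-2w)\le Y\le D(\bar u-2w).$$
By (2), $\bar u-2w\le p^\circ\le\bar u$.

If $w=0$, these facts give (6) with $v_i=p^\circ$ and $\gamma_j=(p^\circ-e_j)^+$. Hence the traffic is efficient. ∎

### D. Proof of Lemma 3

(a) Let $(y,q,r,K)$ be feasible in (5), and put $\rho_i=U_i'(y_i)\le r$. Its objective value is
$$rq-\sum_i(r-\rho_i)y_i-E_n(q).\tag{7}$$
If $q=0$, the empty plan attains at least this value. Assume $q>0$.

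Consider the auxiliary problem of maximizing
$$\sum_iU_i\Big(z_i+\sum_{j\notin\mathcal I_n}x_{ij}\Big)-\sum_i\rho_iz_i-\sum_{j\notin\mathcal I_n}\sum_ip_{ij}x_{ij}$$
over feasible rival traffic and $z\ge0$ with $\sum_iz_i=q$. At a solution, let $\hat y$ be the consumption and $\hat u=u(z)$ the marginal utilities. There is a real multiplier $\nu$ such that $\hat u_i\le\rho_i+\nu$, with equality if $z_i>0$.

Suppose $\nu<0$. Then $\hat y_i>y_i$ and $\hat u_i<r$ for every $i$. Each used rival link has $f_j\le p_{ij}\le\hat u_i<r$. Hence $\sum_i\hat y_i\le q+K_n^-(r)\le\sum_iy_i$, a contradiction.

So $\nu\ge0$. Whenever $z_i>0$, we obtain $\hat u_i\ge\rho_i$ and thus $z_i\le\hat y_i\le y_i$. Consequently,
$$\sum_i\hat u_iz_i\ge rq-\sum_i(r-\rho_i)z_i\ge rq-\sum_i(r-\rho_i)y_i.$$
Delivering $z$ at cost $E_n(q)$ gives a plan of value at least (7).

(b) Take a plan $z$, with resulting consumption $y$, and let $r=\max_iu_i(z)$. If $r\le\bar p$, then $u_i(z)\le\min\{\bar p,U_i'(z_i)\}$ for all $i$, so $\Pi_n\le M_n$.

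Let $r>\bar p$. Each rival downlink quotes one price to all users, so by (1) it serves only users with $u_i(z)=r$. It is full if $f_j<r$ and unused if $f_j>r$. The total rival traffic $K$ thus lies in $[K_n^-(r),K_n^+(r)]$. The plan has revenue $\sum_iR_i(y_i)-rK$ and cost at least $E_n(\sum_iz_i)$. Hence $\Pi_n\le B_n$. ∎

### E. Proof of Theorem 2

*1) Necessity.* We claim that every PCE has $u_i\le\bar p$ for all $i$. For a multi-operator PCE, this follows from Theorem 1. Otherwise, one of the downlinks $1$ and $g$ belongs to an MNO without traffic. All users are open to that MNO, so Lemma 2(c) gives $u_i\le e_g$.

Comparing (3) with (4) now gives $V_n\le M_n$. Lemmas 1(b) and 3(a) give $V_n\ge B_n$.

*2) Sufficiency when $p^\circ\ge e_g$.* Let every downlink $j$ quote $\max\{p^\circ,f_j\}$ to all users. Efficient traffic satisfies (1) with $\lambda=0$. The selected traffic has the same consumption and no larger cost, so it is efficient too. MNO $n$ therefore earns $\sum_{j\in\mathcal I_n}(p^\circ-e_j)^+C_j\ge M_n$. By Lemmas 1(b) and 3(b), no deviation earns more.

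*3) Sufficiency when $p^\circ<e_g$.* Let $z$ attain $M_1$. We first show that $z_i\ge d_i(e_g)$ for all $i$. Suppose $z_i<d_i(e_g)$, so that extra supply to $i$ earns $e_g$ per unit in (4). There are two cases.

- Some user has $z_k>d_k(e_g)$. Removing supply from $k$ loses at most $U_k'(z_k)<e_g$ per unit, so moving a little supply from $k$ to $i$ improves (4).
- No user does. Then $\sum_kz_k<D(e_g)<S^-(e_g)$ by (2). MNO 1 has spare capacity of cost below $e_g$, and using it for $i$ improves (4).

Both cases are impossible. Hence $u_i:=U_i'(z_i)\le e_g$ for all $i$. Deliver $z$ at least cost. Each used link has $u_i\ge e_j$, since otherwise reducing its traffic would improve (4).

Let MNO 1 quote $\max\{u_i,e_j\}$, and let the other MNOs quote $\max\{e_g,f_j\}$. The traffic just constructed satisfies (1) with $\lambda=0$. All optimal traffic matrices have the same total payment, so the selected one yields total profit at least $M_1$.

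MNO 1 can earn at most $M_1$ with any quotes, by Lemmas 1(b) and 3(b). For any other MNO, the empty plan yields the marginal utilities $u_i\le e_g$. By Lemma 1, that MNO can earn at most $0$. These upper bounds sum to $M_1$, so each is attained. The quotes form a PCE. ∎

### F. Proof of Lemma 4

We omit the index $i$ in this proof. If $y=0$, the left side is at most $(U'(0)-v+m)\hat y\le0$, and the right side is $0$.

Let $y>0$. Then $R'(y)=v-y/b$, so $y-mb\ge0$. The left side is $\psi(\hat y)$, where $\psi(t)=R(t)-(v-m)t$ is concave, $\psi(y)=my$ and $\psi'(y)=m-y/b\le0$. This settles the case $\hat y\ge y$.

For $\hat y<y$, put $s=U'(\hat y)-v\in(0,\delta]$. If $y-\hat y\le bs$, concavity gives
$$\psi(\hat y)\le my+(y/b-m)(y-\hat y)\le my+s(y-mb).$$
If $y-\hat y>bs$, then
$$\psi(\hat y)=(s+m)\hat y\le(s+m)(y-bs)\le my+s(y-mb).$$
Since $s\le\delta$, the claim follows. ∎

### G. Proof of Theorem 3

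*1) Part (a).* By (C1), every used downlink has a positive rent and is therefore full. Quote $p_{ij}=v_i+H_j$. Here $H_j=0$ on used downlinks, and $H_j>0$ is large enough to meet the floors on the others.

The competitive traffic satisfies (1) with $\lambda=0$. The selected traffic has the same consumption and no larger cost, so by complementary slackness it also satisfies (6). Each served user pays $v_i$, and $V_n=\sum_{j\in\mathcal I_n}\gamma_jC_j$.

Fix $n$ and write $m=m_n$. Take a plan with supplies $z_i$ and downlink loads $X_j$. Let $\hat y$ and $\hat u$ be the resulting consumption and marginal utilities. By (6),
$$\Pi_n\le\sum_i(\hat u_i-v_i)z_i+\sum_{j\in\mathcal I_n}\gamma_jX_j.$$
Put $\delta=\max_i(\hat u_i-v_i)$. If $\delta\le0$, this gives $\Pi_n\le V_n$. Assume $\delta>0$.

If $H_j=0$, then $(\gamma_j-m)X_j\le(\gamma_j-m)C_j$ by (C1). If $H_j>0$, then $\gamma_j=0$ and $(\gamma_j-m)X_j\le0$. The downlinks of MNO $n$ with $H_j=0$ have total capacity $q_n$. Therefore
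$$\Pi_n-V_n\le\sum_i(\hat u_i-v_i+m)z_i-mq_n.\tag{8}$$

By (1), the rivals serve only users with $\hat u_i-v_i=\delta$, and their downlinks with $H_j=0$ are full. They thus carry at least $Q-q_n$. Using Lemma 4, (C2) and $mb=q_n$, we get
$$\begin{aligned}\sum_i(\hat u_i-v_i+m)z_i&\le\sum_i(\hat u_i-v_i+m)\hat y_i-(\delta+m)(Q-q_n)\\&\le mQ+\delta(Q-q_n)-(\delta+m)(Q-q_n)=mq_n.\end{aligned}\tag{9}$$
Hence $\Pi_n\le V_n$ by (8), and Lemma 1(b) shows that the quotes form a PCE.

*2) Part (b).* Sufficiency follows from (a), since used downlinks have $f_j\le e_j\le p^\circ$.

Suppose a PCE exists. Assumption 2 and (2) give $\bar p=p^\circ$. By Theorem 2,
$$B_n\le M_n\le V_n^\circ:=p^\circ q_n-E_n(q_n).$$
Both conditions are trivial if $q_n=0$. Take an MNO with $q_n>0$, and suppose for now that its rivals have no partly used downlink in the efficient traffic.

For small $\delta>0$, put $r=p^\circ+\delta$ and $K=Q-q_n$. Assumption 2 gives $K_n^-(r)=K_n^+(r)=K$. Also $d_i(r)=y_i-b_i\delta+o(\delta)$. We evaluate (5) at two feasible points.

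First, give each user $d_i(r)$. If $j$ is MNO $n$'s most expensive used downlink, the objective is
$$V_n^\circ+\delta\big(q_n-b(p^\circ-e_j)\big)+o(\delta).$$
This proves (C1) for $n$.

Second, give one user $k$ the additional amount $Q-D(r)=b\delta+o(\delta)$, so that MNO $n$'s output returns to $q_n$. Since $b_iR_i'(y_i)=b_ip^\circ-y_i$, the objective is
$$V_n^\circ+\delta\Big(bR_k'(y_k)-\sum_ib_iR_i'(y_i)-K\Big)+o(\delta)=V_n^\circ+\delta\big(q_n-b(p^\circ-R_k'(y_k))\big)+o(\delta).$$
This proves (C2) for $n$.

Finally, a partly used downlink has cost $p^\circ$, so there is at most one. The argument above would apply to its owner $n$ and give $0<m_n\le0$. Hence there is no such downlink, and the argument applies to every MNO. ∎

### H. Proof of Corollary 1

Let $q_n>0$, and let $j$ be MNO $n$'s most expensive used downlink. The left derivative of its quantity payoff at $q_n$ is $p^\circ-m_n-e_j$. Hence a QCE satisfies (C1). By Theorem 3(b), it remains to show that (C1) and (C2) make the efficient outputs a QCE.

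An output $q\ge q_n$ earns at most $p^\circ q-E_n(q)\le V_n^\circ$. For $q<q_n$, let $r=D^{-1}(Q-q_n+q)>p^\circ$. Summing Lemma 4 with $\hat y_i=d_i(r)$, as in (9), gives
$$(r-p^\circ+m_n)q\le m_nq_n.$$
Condition (C1) gives $E_n(q_n)-E_n(q)\le(p^\circ-m_n)(q_n-q)$. Adding the two inequalities yields $rq-E_n(q)\le V_n^\circ$.

The elasticity form follows from $p^\circ-R_i'(y_i)=y_i/b_i$. ∎

### I. Proof of Theorem 4(a)

A concave quadratic function with rational coefficients can be maximized exactly over a rational polyhedron in polynomial time [13]. The price $p^\circ$ is computed directly, since $D$ is piecewise linear.

In (4), split $z_i=z_i'+z_i''$ with $0\le z_i'\le d_i(\bar p)$ and $z_i''\ge0$. Assign the revenue $\bar pz_i'+R_i(d_i(\bar p)+z_i'')-R_i(d_i(\bar p))$. The second piece has slope at most $\bar p$, so this concave quadratic program is equivalent to (4).

In (5), the allowed pairs $(r,K)$ form a staircase of at most $2|\mathcal I|+1$ horizontal or vertical segments and rays. On each piece, $rK$ is linear and all constraints are linear. Expressing $E_n$ through downlink loads again gives a concave quadratic program.

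We can therefore test the inequalities of Theorem 2 exactly. Appendix E supplies the equilibrium. ∎

### J. Proof of Theorem 4(b)

We reduce from 3-PARTITION, which is strongly NP-complete [14]. An instance consists of an integer $A$ and $3t$ integers $a_h\in(A/4,A/2)$ with sum $tA$. The question is whether they can be divided into $t$ groups, each of sum $A$.

*1) Construction.* Put
$$T=t(A+1),\qquad w=2T,\qquad\xi=\frac1{64t^{10}T},\qquad\eta=\frac{\xi}{4t}.$$
Rescaling the unit of money turns $w$ into any prescribed positive rational. The users are as follows.

| User | MNO | Capacity | Cost $e_j$ | Marginal utility |
|---|---|---|---|---|
| target $k=1,\dots,t$ | 1 | $C_k=k(A+1)$ | $P-k$ | $P+C_k-y$ |
| helper $h$, one per integer | 2 | $C_h=a_hT$ | $P-w$ | $P+T-y/a_h$ |
| guard $0$ | 2 | $\eta$ | $P-w$ | $P-w-y$ |

Here $P$ is the least integer exceeding $w+\sum_jC_j$. All costs are then positive, and all utilities increase on the feasible range. All numerators and denominators are polynomially bounded in $t$ and $A$.

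Marginal utilities never exceed $P+T$. Tethering costs MNO 1 more than $P+T$ per unit, and it costs MNO 2 exactly $P$. Call the traffic *direct* if every target and helper fills her own downlink for herself and nothing else is carried.

*2) A partition gives a PCE.* Quote $P$ on the links $kk$ and $hh$, and on the link $kh$ whenever $h$ belongs to group $k$. Quote the prohibitive price $P+w$ elsewhere. No quote is below cost. The direct traffic is the unique response, and it yields $V_1=\sum_kkC_k$ and $V_2=w\sum_hC_h$.

Consider a plan of MNO 1. By Lemma 1(a), we may delete its tethered traffic, which makes a loss. Write $z_k=(A+1)(k-\delta_k)$ with $0\le\delta_k\le k$. By (1), each helper in group $k$ passes $a_h\delta_k$ to target $k$, and all these users have marginal utility $P+\delta_k$. The plan has value $(A+1)\sum_k(k^2-\delta_k^2)\le V_1$.

Consider a plan of MNO 2. Target $k$ can buy $C_k$ from MNO 1 at price $P$, so $u_k(z)\le P$. Thus MNO 2 earns no positive margin from targets, and it earns none from the guard. The function
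$$R_h(y)-(P-w)y=3Ty-y^2/a_h\tag{10}$$
increases strictly on $[0,C_h]$ to the value $wC_h$. If $z_h>C_h$, then $u_h(z)<P$, and only the at most $C_h$ untethered units can earn a margin, which is below $w$. In both cases helper $h$ yields at most $wC_h$. By Lemma 1(b), the quotes form a PCE.

*3) Every PCE has direct traffic.* By Lemma 2(c), MNO 1 carries no tethered traffic, and the guard consumes nothing. A user $i$ who receives tethered traffic from MNO 2 has $u_i\ge P$, and hence $y_i\le C_i$. If she were a target, she would be open to MNO 1, her own downlink would not be full, and $u_i>e_i$. This contradicts Lemma 2(c).

So MNO 2 serves only helpers, and each helper has $y_h\le C_h$ and $u_h\ge P$. By (10) and Lemma 2(b), MNO 2 carries exactly its direct traffic. In particular, the guard's downlink is unused. Targets are open to MNO 2, so $u_k\le P$. Since $y_k\le C_k$, it follows that $y_k=C_k$.

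Lemma 2(a) now gives $V_1=\sum_kkC_k$, $p_{hh}=P$, $p_{0j}\ge U_0'(0)$, and $p_{ij}\ge P$ for all $i\ne0$.

*4) A family of deviations.* Fix a PCE. Draw an arc $j\to i$ of length $s_{ij}=p_{ij}-P\ge0$ for each $j\in\mathcal I_2$ and each $i\notin\{0,j\}$. Let $\ell_{kj}$ be the distance from $j$ to target $k$.

Given $\delta_1,\dots,\delta_t\in(0,4t^5\xi]$, define
$$\theta_k=\delta_k\ \text{ for targets},\qquad\theta_j=\max_k(\delta_k-\ell_{kj})^+\ \text{ for }j\in\mathcal I_2.$$
Let $k(j)$ maximize $\delta_k-\ell_{kj}$. The triangle inequality gives $\theta_i\le\theta_j+s_{ij}$ on every arc. If $\theta_j>0$, summing these inequalities along a shortest path from $j$ to $k(j)$ shows that each holds with equality on that path.

Starting from MNO 2's direct traffic, send $a_h\theta_h$ from each helper $h$ along a shortest path to $k(h)$. If $\theta_0>0$, also send $\eta$ from the guard along a shortest path to $k(0)$. Sending an amount over $j\to i$ adds it to $x_{ij}$ and, if $j$ is a helper, subtracts it from $x_{jj}$.

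Let $W_k$ be the amount that reaches target $k$. Let MNO 1 supply $z_k=C_k-\delta_k-W_k$ on link $kk$. All traffic is nonnegative, because $T\max_k\delta_k+\eta<1$.

Every target and helper $i$ now has marginal utility $P+\theta_i$. Condition (1) holds on MNO 2's links with $\lambda_j=\theta_j$. Hence $\Pi_1=\sum_k(k+\delta_k)z_k$.

Put $A_k=\sum_{h:k(h)=k}a_h$, so that $\sum_kA_k=tA$. The helpers contribute at most $\delta_kA_k$ to $W_k$. Therefore
$$\begin{aligned}\Pi_1-V_1&\ge\sum_kk\delta_k(A-A_k)-\sum_k\delta_k^2(1+A_k)-(t+1)\eta\\&\ge\sum_kk\delta_k(A-A_k)-\frac\xi4-\frac\xi2.\end{aligned}\tag{11}$$

*5) A PCE gives a partition.* For a helper $h$ and targets $k<k'$, the numbers $c$ with
$$\big|(c/k-\ell_{kh})-(c/k'-\ell_{k'h})\big|\le\xi$$
form an interval of length at most $2t^2\xi$. There are fewer than $3t^3/2$ such intervals. Choose $c\in(0,3t^5\xi]$ outside all of them.

At $\delta_k=c/k$, each helper has a unique maximizer $k(h)$, which wins by more than $\xi$. Suppose the resulting sums $A_k$ are not all equal to $A$. Then $A_{k_0}\le A-1$ for some $k_0$.

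Increase $\delta_{k_0}$ by $\xi/k_0$. No helper's maximizer changes, and all $\delta_k$ remain at most $4t^5\xi$. Moreover,
$$\sum_kk\delta_k(A-A_k)=c\sum_k(A-A_k)+\xi(A-A_{k_0})\ge\xi.$$
By (11), $\Pi_1>V_1$, which contradicts Lemma 1(b). Hence every $A_k$ equals $A$, and the instance has a partition.

The equilibrium in step 2 and the deviations supplied by Lemma 1 use no quotes below cost. The reduction therefore holds for all floors $f_{ij}\le e_{ij}$. ∎
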